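# Private Rate-Constrained Optimization: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Group fairness requirements can be written as constraints on a model's prediction rates. Yaghini et al. (2026) introduced RaCO-DP, a differentially private gradient descent-ascent method for such constraints, and showed that it finds approximate stationary points of non-convex problems. We give a short proof of their theorem for the same algorithm. Since the Lagrangian is affine in the multiplier, one long dual step is already a near-best response, so no regret analysis of the dual iterates is needed. The primal gradient has to be accurate in only one direction, fixed before the noise is drawn, so scalar tail bounds suffice. The argument also improves the dimension-dependent term of the rate from $\tilde O((\sqrt d/n\varepsilon)^{1/3})$ to $\tilde O((\sqrt d/n\varepsilon)^{1/2})$.

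## 1 Introduction

Demographic parity, equalized odds and limits on false negatives all restrict how often a classifier predicts a label on certain parts of the data (Cotter et al., 2019). Such *rate constraints* are awkward to enforce under differential privacy (DP), because each rate is normalized by a group size that is itself private. RaCO-DP (Yaghini et al., 2026) releases a noisy histogram in every round. It uses this histogram in both updates of stochastic gradient descent-ascent (SGDA).

The main theorem of that paper (Theorem 5.2, stated formally as Theorem D.1) says that RaCO-DP without clipping is $(\varepsilon,\delta)$-DP. It also says that, with probability $1-\rho$, some iterate is stationary to accuracy

$$
O\left(\Big(\frac{\sqrt{d\log(JKn/\rho)}\,\log(n/\delta)}{n\varepsilon}\Big)^{1/3}+\Big(\frac{K\log(JKn/\rho)\log^2(n/\delta)}{n\varepsilon}\Big)^{1/4}\right), \tag{1}
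$$

up to problem constants. Here $d$ is the dimension, $J$ the number of constraints, $K$ the number of classes and $n$ the size of the smallest group. The proof uses two auxiliary theorems and nine lemmas. Its core, adapted from Lin et al. (2020), cuts time into blocks, bounds the dual regret in each block against a frozen comparator, and optimizes the block length.

We replace this analysis with three observations.

1. **One long dual step is a near-best response.** The optimality condition of the projection bounds the dual gap in every round after the first. The blocks, comparators and regret bound are no longer needed.
2. **Only one direction of the primal error matters.** This direction is determined by the current iterate. The primal and dual errors therefore reduce to the same scalar ratio estimate. The dimension enters only through the length of a step, which improves the exponent $1/3$ in (1) to $1/2$.
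3. **The same estimate gives privacy.** It shows that clipping would almost never act, so the run inherits the privacy of its clipped version.

We use no result of Yaghini et al. The only outside tools are Bernstein's inequality, Gaussian tail bounds, elementary convex analysis and the textbook privacy facts stated next.

## 2 Background

### 2.1 Differential Privacy

Datasets have a public size $m$. Two datasets are neighbours if one arises from the other by replacing a record.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbours $D,D'$ and all events $O$.

We use the following facts (Dwork & Roth, 2014; Balle et al., 2018).

- **(P1)** Adding Laplace noise of scale $b$ to a statistic of $\ell_1$-sensitivity $\Delta$ is $(\Delta/b,0)$-DP. Adding $\mathcal N(0,\sigma^2\mathbb I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon_0,\delta_0)$-DP if $\varepsilon_0<1$ and $\sigma>\Delta\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$.
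- **(P2)** Privacy parameters add under adaptive composition. Moreover, for $\varepsilon_0\le1$ and $\delta'\in(0,1)$, a composition of $T$ mechanisms that are each $(\varepsilon_0,\delta_0)$-DP is $\big(\varepsilon_0\sqrt{2T\log(1/\delta')}+2T\varepsilon_0^2,\ T\delta_0+\delta'\big)$-DP.
- **(P3)** Suppose a mechanism is $(\varepsilon_0,\delta_0)$-DP under adding, removing or replacing a record. Run on a Poisson sample of rate $r$, it is $(r(e^{\varepsilon_0}-1),\delta_0)$-DP.

To check this form of (P3), let $p_0,p_1,p_2$ be the probabilities of an event when the changed record is absent, present in its first version, or present in its second. Then $p_1\le p_2+(e^{\varepsilon_0}-1)\min\{p_0,p_2\}+\delta_0$, and $\min\{p_0,p_2\}\le(1-r)p_0+rp_2$.

### 2.2 Rate Constraints and the Lagrangian

A public rule assigns each record to one of the cells $D_1,\dots,D_Q$, each of size at least $n$. For nonempty $I\subseteq[Q]$, the *local dataset* $D_I=\bigcup_{q\in I}D_q$ satisfies $|D_I|\ge n|I|$. Let $s(\theta;x)\in[0,1]^K$ be the softmax at temperature $\tau$ of the scores $h(\theta;x)$, where $\theta\in\mathbb R^d$. The prediction rates and constraint functions are

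$$
P_{I,k}(\theta)=\frac1{|D_I|}\sum_{x\in D_I}s_k(\theta;x),\qquad \Gamma_j(\theta)=\sum_{I,k}a_{j,I,k}P_{I,k}(\theta)\quad(j\in[J]).
$$

The weights are public and satisfy $\sum_{I,k}|a_{j,I,k}|\le c$ for each $j$. We write $S$ for the number of sets $I$ that carry a nonzero weight.

Let $\Lambda\subset\mathbb R_+^J$ be compact and convex, and let $R$ be the $\ell_1$-diameter of $\Lambda\cup\{0\}$. Given slacks $\gamma\in\mathbb R^J$, define

$$
\mathcal L(\theta,\lambda)=\frac1m\sum_{x\in D}\ell(\theta;x)+\langle\lambda,\Gamma(\theta)-\gamma\rangle,\qquad \Phi(\theta)=\max_{\lambda\in\Lambda}\mathcal L(\theta,\lambda).
$$

We assume that $\ell(\cdot;x)$ and $h(\cdot;x)$ are Lipschitz with constants $G_\ell,G_h$ and smooth with constants $\beta_\ell,\beta_h$. A softmax coordinate has gradient norm at most $\tau$ and Hessian norm at most $\tau^2$. By the chain rule, $s_k(\cdot;x)$ is $G_s$-Lipschitz with $G_s=\tau G_h$. Likewise, for $\lambda\in\Lambda\cup\{0\}$, the function $\mathcal L(\cdot,\lambda)$ is $G$-Lipschitz and $\beta$-smooth with

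$$
G=G_\ell+cRG_s,\qquad \beta=\beta_\ell+cR(\tau\beta_h+\tau^2G_h^2).
$$

Any other valid smoothness constant may serve as $\beta$ below. This includes a constant for both variables jointly, which is the role of $\beta$ in Yaghini et al.

## 3 The RaCO-DP Algorithm

We recall the algorithm without clipping. Start from a public $\theta_0$ and $\lambda_0=0$. Round $t=0,\dots,T-1$ draws a batch $B$ that contains each record independently with probability $r$, and then takes three steps.

1. **Histogram.** With independent Laplace variables $\xi_{q,k}$ of scale $b$, release
$$\hat H_{q,k}=\sum_{x\in B\cap D_q}s_k(\theta_t;x)+\xi_{q,k}.$$
Put $\hat N_{I,k}=\sum_{q\in I}\hat H_{q,k}$ and $\hat N_I=\sum_k\hat N_{I,k}$.

2. **Primal update.** For $x\in B$, form the per-sample gradient
$$g_{t,x}=\frac{\nabla\ell(\theta_t;x)}{rm}+\sum_{j,I,k}\lambda_{t,j}\,a_{j,I,k}\,\frac{\mathbb 1[x\in D_I]\,\nabla s_k(\theta_t;x)}{\hat N_I}.$$
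Let $\bar g_t=\sum_{x\in B}g_{t,x}$ and $g_t=\bar g_t+Z_t$, where $Z_t\sim\mathcal N(0,\sigma^2\mathbb I_d)$. Set $\theta_{t+1}=\theta_t-\eta_\theta g_t$.

3. **Dual update.** Let $w_{t,j}=\sum_{I,k}a_{j,I,k}\hat N_{I,k}/\hat N_I-\gamma_j$. Set $\lambda_{t+1}=\Pi_\Lambda(\lambda_t+\eta_\lambda w_t)$.

We write $\nabla_\theta\mathcal L_t$ and $\nabla_\lambda\mathcal L_t$ for the exact gradients at $(\theta_t,\lambda_t)$.

## 4 Convergence and Utility Analysis

**Definition 4.1.** A point $\theta$ is $(\alpha,\nu)$-stationary if $\Phi$ has a subgradient of norm at most $\alpha$ at some point within distance $\nu$ of $\theta$.

Following Davis & Drusvyatskiy (2019), we certify stationarity with the Moreau envelope. The function $\Phi$ is $G$-Lipschitz, and $\Phi+\frac\beta2\|\cdot\|^2$ is a maximum of convex functions. Hence the minimum in

$$
\Psi(\theta)=\min_{\theta'}\big\{\Phi(\theta')+\beta\|\theta-\theta'\|^2\big\}
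$$

is attained at a unique point $\hat\theta$. By optimality, $v(\theta):=2\beta(\theta-\hat\theta)$ lies in $\partial\Phi(\hat\theta)$. Thus $\|v(\theta)\|\le G$ always, and $\|v(\theta)\|\le\alpha$ implies that $\theta$ is $(\alpha,\alpha/2\beta)$-stationary.

Write $v_t=v(\theta_t)$, and let $F>0$ be a known upper bound on $\Psi(\theta_0)-\inf\Psi$. For $\delta,\rho\in(0,1)$, put

$$
L_\delta=\log\frac n\delta,\qquad L_\rho=\log\frac{JKn}\rho,\qquad E_1=\frac{L_\delta\sqrt{d+L_\rho}}{n\varepsilon},\qquad E_2=\frac{KL_\rho L_\delta^2}{n\varepsilon}.
$$

**Theorem 4.2.** *Let $n\ge\max\{3,\log Q\}$ and $0<\varepsilon\le L_\delta$. There are parameters for which RaCO-DP without clipping is $(\varepsilon,\delta)$-DP and, with probability at least $1-\rho$, some $t\in[T]$ has $\|v_t\|\le\alpha$, where $\alpha\le G$ and*

$$
\alpha=O\Big((F\beta G^2)^{1/4}E_1^{1/2}+\big((F\beta G^2)^{1/4}+\sqrt{c\beta R}+G\big)E_2^{1/4}\Big).
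$$

*In particular, $\theta_t$ is $(\alpha,\alpha/2\beta)$-stationary. The implied constant is absolute.*

**Comparison with the original statement.** The second term of (1) is $E_2^{1/4}$, and the first is at least $(E_1/\sqrt2)^{1/3}$. If $E_1\le1$, then $E_1^{1/2}\le E_1^{1/3}$. Otherwise $\alpha\le G\le GE_1^{1/3}$. So Theorem 4.2 implies (1). It also gives the prefactors of Theorem D.1 of Yaghini et al. under the normalization used in the last step of their proof, namely $c=O(1)$ with $\beta R$ and the leading prefactor bounded below.

The condition on $n$ follows from their sample-size hypothesis. We make explicit two conventions that their proof also needs:

- The advanced composition step requires $\varepsilon$ to be at most of order $\log(1/\delta)$.
- The noise is calibrated to $n$, so $n$ is public and privacy is over datasets whose cells have at least $n$ records. Running with $n-1$ covers every neighbour of such a dataset.

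**Parameters.** We take

$$
T=\Big\lfloor\frac{n\varepsilon}{600KL_\rho L_\delta}\Big\rfloor,\qquad b=\frac{32r\sqrt{TL_\delta}}{\varepsilon},\qquad \sigma=\frac{100G\sqrt T L_\delta}{n\varepsilon}. \tag{2}
$$

The theorem is trivial when $T<16L_\delta$ (Appendix A.1), so Lemmas 4.4 and 4.5 assume $T\ge16L_\delta$. The sampling rate may be any $r$ with

$$
\max\Big\{\frac{\varepsilon}{KL_\delta},\frac{\varepsilon}{\sqrt{TL_\delta}}\Big\}\le r\le1, \tag{3}
$$

except that we take $r=1$ if $S>JKn$. This exception does not arise for the usual fairness constraints, where $S\le2J$.

**Steps of the proof.** The first step is deterministic, and allows biased gradients.

**Lemma 4.3 (SGDA).** *Let $T\ge2$, $M\ge G$ and $\tau_\theta,\tau_\lambda>0$. Suppose that for all $t<T$,*

$$
\|g_t\|\le M,\qquad\langle v_t,\nabla_\theta\mathcal L_t-g_t\rangle\le\tau_\theta\|v_t\|,\qquad\|w_t-\nabla_\lambda\mathcal L_t\|_\infty\le\tau_\lambda .
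$$

*If $\eta_\theta=M^{-1}\sqrt{F/(\beta T)}$ and $\eta_\lambda\ge R/\tau_\lambda$, then*

$$
\min_{1\le t<T}\|v_t\|^2\le16\Big(6M\sqrt{F\beta/T}+2\tau_\theta^2+4\beta R\tau_\lambda+2G^2/T\Big).
$$

The second step supplies the error bounds.

**Lemma 4.4 (Gradient error).** *Condition on the rounds before $t$. Fix a unit vector $u$ and $z\in[1,L_\delta]$, and let $y=\sqrt{z/T}$. With probability at least $1-e^{-3L_\rho z}$, all of the following hold:*

- *(a) $\|g_{t,x}\|\le2G/(rn)$ for every $x\in B$, and $\|\bar g_t\|\le3G$;*
- *(b) $|\langle u,\bar g_t-\nabla_\theta\mathcal L_t\rangle|\le8Gy$;*
- *(c) $\|w_t-\nabla_\lambda\mathcal L_t\|_\infty\le8cy$.*

We use this lemma with $z=1$ for utility. With $z=L_\delta$ it gives the third step.

**Lemma 4.5 (Privacy).** *The sequence of all iterates is $(\varepsilon,\delta)$-DP.*

Complete proofs are in Appendix A.

## 5 Related Work

The algorithm, the bound (1) and the observation that a linear dual permits a $T^{-1/4}$ rate are due to Yaghini et al. (2026). We know of no other proof of their theorem. The block argument they adapt was designed for general concave duals (Lin et al., 2020), where a long ascent step can overshoot.

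Our descent calculation is that of Davis & Drusvyatskiy (2019), in the form used by Jin et al. (2020) for gradient descent with an approximate maximization oracle. It is also known that projecting a long vector approximately solves a linear optimization problem. Mortagy et al. (2020) study this geometry, and Woodstock (2025) gives an explicit error bound. Lemma 4.3 combines the two ideas by showing that the dual update of RaCO-DP already acts as such an oracle, one round late.

On the privacy side, $(\sqrt d/n\varepsilon)^{1/2}$ is the familiar rate of noisy gradient descent on smooth non-convex losses (Wang et al., 2017). Bassily et al. (2021) treat weakly convex losses with a proximal method. Comparing a mechanism with a private one that it almost always equals is a standard device.

## 6 Conclusion

The guarantee for RaCO-DP follows from one projection inequality, one telescoping sum and one scalar ratio estimate, with a better dependence on the dimension. Like the original theorem, ours concerns the best iterate. It makes no claim about the last iterate, or about clipping thresholds small enough to bias the gradient.

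## A Proofs for Section 4

Since $n\ge3$, we have $L_\delta,L_\rho\ge1$. When $T\ge16L_\delta$, the range (3) contains $r=1$, and (2) and (3) give

$$
n\varepsilon\ge600KL_\rho L_\delta T,\qquad n\ge rn\ge600L_\rho T. \tag{4}
$$

### A.1 Proof of Theorem 4.2

If (2) gives $T<16L_\delta$, then $E_2>1/(600\cdot17)$. In this case, run one round with both step sizes zero. The iterates do not depend on the data, and $\alpha=G=O(GE_2^{1/4})$.

Otherwise, privacy is Lemma 4.5. For utility, condition on the rounds before $t$. This fixes $u=v_t/\|v_t\|$ (any unit vector if $v_t=0$), so Lemma 4.4 applies with this $u$ and $z=1$.

By (4), $\sigma\le G/(6L_\rho\sqrt T)$. The scalar Gaussian tail bound and the identity $\mathbb E\,e^{\|Z_t\|^2/4\sigma^2}=2^{d/2}$ give

$$
\Pr\big[|\langle u,Z_t\rangle|>G/\sqrt T\big]\le2e^{-18L_\rho^2},\qquad \Pr\big[\|Z_t\|>4\sigma\sqrt{d+L_\rho}\big]\le2^{d/2}e^{-4(d+L_\rho)}.
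$$

Both bounds are at most $e^{-3L_\rho}$. Hence, except with probability $3Te^{-3L_\rho}\le\rho$, the hypotheses of Lemma 4.3 hold in all rounds with

$$
M=3G+4\sigma\sqrt{d+L_\rho},\qquad\tau_\theta=\frac{9G}{\sqrt T},\qquad\tau_\lambda=\frac{8c}{\sqrt T}.
$$

Choose the step sizes as in that lemma. Since $M/\sqrt T=3G/\sqrt T+400GE_1$,

$$
\min_{1\le t<T}\|v_t\|^2=O\Big(G\sqrt{F\beta}\,E_1+\frac{G\sqrt{F\beta}+c\beta R+G^2}{\sqrt T}\Big).
$$

Finally, $1/T\le1200E_2$. Taking square roots proves the theorem. ∎

### A.2 Privacy without Clipping

*Proof of Lemma 4.5.* First consider the run in which every $g_{t,x}$ is clipped to norm $2G/(rn)$. Add, remove or replace one record of the batch. The histogram has $\ell_1$-sensitivity at most $2$. Given the released histogram, the clipped sum has $\ell_2$-sensitivity at most $4G/(rn)$. By (P1) and $\log(2.5T/\delta)\le L_\delta$, each of the two releases is $(\varepsilon_0,\delta/2T)$-DP, the first even with no additive term, where

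$$
\varepsilon_0=\frac2b=\frac{\varepsilon}{16r\sqrt{TL_\delta}}\le\frac1{16}.
$$

Both updates are post-processing. By (P2) and (P3), a round is $(4r\varepsilon_0,\delta/2T)$-DP. Now apply (P2) with $\delta'=\delta/n$. Since $\sqrt2\,\varepsilon/4+\varepsilon^2/(8L_\delta)\le\varepsilon$, the clipped run is $(\varepsilon,3\delta/4)$-DP.

Drive the clipped and unclipped runs with the same randomness. They agree as long as Lemma 4.4(a) holds. Taking $z=L_\delta$, they differ with probability at most $Te^{-3L_\delta}\le(\delta/n)^2$. Applying this to both neighbouring datasets adds at most

$$
(1+e^\varepsilon)(\delta/n)^2\le2\delta/n\le\delta/4
$$

to the additive privacy parameter. ∎

### A.3 The Gradient Error

*Proof of Lemma 4.4 when $S\le JKn$.* Let $\kappa=L_\rho z$. We have $y\le1/4$, and (2) and (4) give

$$
y^2rn\ge600\kappa,\qquad \frac{yrn}{2b}\ge9K\kappa. \tag{5}
$$

**Two tail bounds.** Let $X_I=\sum_{q\in I}\sum_k|\xi_{q,k}|$. Since $\mathbb E\,e^{|\xi_{q,k}|/2b}=2$ and $|I|\le|D_I|/n$,

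$$
\Pr\big[X_I>yr|D_I|\big]\le2^{K|I|}e^{-yr|D_I|/2b}\le e^{-8\kappa|D_I|/n}\le e^{-8\kappa}. \tag{6}
$$

For $A\subseteq D$ with $|A|\ge n$ and $f:A\to[-1,1]$, Bernstein's inequality gives

$$
\Pr\Big[\Big|\frac1{r|A|}\sum_{x\in B\cap A}f(x)-\frac1{|A|}\sum_{x\in A}f(x)\Big|>y\Big]\le2e^{-y^2rn/3}\le e^{-8\kappa}. \tag{7}
$$

On each of the $S$ local datasets, apply (6), and apply (7) to the functions $1$, $s_k$ and $\langle u,\nabla s_k\rangle/G_s$ for $k\in[K]$. On $D$, apply (7) to $1$ and $\langle u,\nabla\ell\rangle/G_\ell$. All functions are evaluated at $\theta_t$. There are at most $6KS\le e^{4\kappa}$ bad events, so with probability at least $1-e^{-3\kappa}$ none occurs. Assume this from now on.

**One ratio estimate.** We have $\hat N_I/(r|D_I|)=1+\zeta'$ with $|\zeta'|\le2y\le1/2$. The numerators of interest are

$$
\hat N_{I,k}\qquad\text{and}\qquad\sum_{x\in B\cap D_I}\langle u,\nabla s_k(\theta_t;x)\rangle/G_s .
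$$

After division by $r|D_I|$, each equals $\mu+\zeta$, where $\mu\in[-1,1]$ is the exact average over $D_I$ and $|\zeta|\le2y$. The error of each ratio is therefore

$$
\Big|\frac{\mu+\zeta}{1+\zeta'}-\mu\Big|=\frac{|\zeta-\mu\zeta'|}{1+\zeta'}\le8y.
$$

Summing with weights $|a_{j,I,k}|$ gives (c). Since $\sum_{j,I,k}|\lambda_{t,j}a_{j,I,k}|\le cR$, the error in (b) is at most $G_\ell y+8cRG_sy\le8Gy$.

For (a), the bound $\hat N_I\ge rn/2$ gives $\|g_{t,x}\|\le2G/(rn)$. The bounds $|B|\le\frac54rm$ and $|B\cap D_I|\le\frac54r|D_I|\le\frac52\hat N_I$ give $\|\bar g_t\|\le3G$. ∎

The case $S>JKn$ is treated in Appendix B.

### A.4 SGDA with a Long Dual Step

*Proof of Lemma 4.3.* Write $\eta=\eta_\theta$ and $\Delta_t=\Phi(\theta_t)-\mathcal L(\theta_t,\lambda_t)$.

**Dual step.** For every $\mu\in\Lambda$, the optimality condition of the projection gives

$$
\langle w_t,\mu-\lambda_{t+1}\rangle\le\frac{\langle\lambda_{t+1}-\lambda_t,\mu-\lambda_{t+1}\rangle}{\eta_\lambda}\le\frac{R^2}{\eta_\lambda}\le R\tau_\lambda.
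$$

By Hölder's inequality, replacing $w_t$ with $\nabla_\lambda\mathcal L_t$ costs at most another $R\tau_\lambda$. As $\mathcal L(\theta_t,\cdot)$ is affine, maximizing over $\mu$ yields $\Phi(\theta_t)-\mathcal L(\theta_t,\lambda_{t+1})\le2R\tau_\lambda$. Both terms on the left are $G$-Lipschitz in $\theta$, and $\|\theta_{t+1}-\theta_t\|\le\eta M$. Using $G\le M$,

$$
\Delta_{t+1}\le2R\tau_\lambda+2\eta M^2. \tag{8}
$$

**Primal step.** For $t\ge1$, the definition of $\hat\theta_t$ and smoothness give

$$
\Phi(\theta_t)-\beta\|\theta_t-\hat\theta_t\|^2\ge\Phi(\hat\theta_t)\ge\mathcal L(\hat\theta_t,\lambda_t)\ge\mathcal L(\theta_t,\lambda_t)-\langle\nabla_\theta\mathcal L_t,\theta_t-\hat\theta_t\rangle-\tfrac\beta2\|\theta_t-\hat\theta_t\|^2.
$$

Multiplying by $2\beta$ and rearranging, $\langle v_t,\nabla_\theta\mathcal L_t\rangle\ge\frac14\|v_t\|^2-2\beta\Delta_t$. Combine this with (8) and $\tau_\theta\|v_t\|\le\frac18\|v_t\|^2+2\tau_\theta^2$ to obtain

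$$
\langle v_t,g_t\rangle\ge\tfrac18\|v_t\|^2-2\tau_\theta^2-4\beta R\tau_\lambda-4\beta\eta M^2\qquad(1\le t<T). \tag{9}
$$

For $t=0$, both $v_0$ and $\nabla_\theta\mathcal L_0$ have norm at most $G$, so $\langle v_0,g_0\rangle\ge-2G^2-2\tau_\theta^2$.

**Telescoping.** Using $\hat\theta_t$ as a candidate in the minimum that defines $\Psi(\theta_{t+1})$,

$$
\Psi(\theta_{t+1})\le\Phi(\hat\theta_t)+\beta\|\theta_t-\hat\theta_t-\eta g_t\|^2\le\Psi(\theta_t)-\eta\langle v_t,g_t\rangle+\beta\eta^2M^2.
$$

Hence $\sum_{t<T}\langle v_t,g_t\rangle\le F/\eta+T\beta\eta M^2$. Each term on the right equals $M\sqrt{F\beta T}$. With (9), this gives

$$
\frac18\sum_{t=1}^{T-1}\|v_t\|^2\le6M\sqrt{F\beta T}+T\big(2\tau_\theta^2+4\beta R\tau_\lambda\big)+2G^2.
$$

Since $T-1\ge T/2$, the lemma follows. ∎

## B Very Many Local Datasets

The union bound in Lemma D.4 of Yaghini et al. presupposes at most $JKn$ nonzero weights, a case that Appendix A covers. Their theorem is stated without this restriction, so we also treat the remaining case. Here we average over the local datasets instead of controlling each one.

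*Proof of Lemma 4.4 when $S>JKn$.* Now $r=1$, so there is no sampling error. Keep $\kappa$ and $X_I$ from Appendix A.3, where (5) and (6) did not use the bound on $S$. Let $Y_I=X_I/|\hat N_I|$. Then

$$
\big||D_I|/\hat N_I-1\big|\le Y_I,\qquad\big|\hat N_{I,k}/\hat N_I-P_{I,k}(\theta_t)\big|\le Y_I.
$$

Since $4y\le1$, claims (a)–(c) all follow from

$$
\sum_{I,k}|a_{j,I,k}|\,Y_I\le4cy\qquad\text{for every }j. \tag{10}
$$

Put $p=e^{-8\kappa}$ and $\omega_I=(p/Q)^{|I|}$. As $b\ge1$, the density of $\hat N_I$ is at most $1/2$, so $\Pr[|\hat N_I|<\omega]\le\omega$ for all $\omega>0$. Thus $|\hat N_I|\ge\omega_I$ for all $I$, except with probability $(1+p/Q)^Q-1\le2p$. On that event,

$$
Y_I\le2y+U_I,\qquad\text{where }U_I=\frac{X_I\,\mathbb 1[X_I>y|D_I|]}{\max\{|\hat N_I|,\omega_I\}}.
$$

By (5), $y|D_I|\ge2b$, so the numerator of $U_I$ is at most $y|D_I|\,e^{(X_I-y|D_I|)/2b}$. Multiplying the Laplace density of scale $b$ by $e^{|\xi|/2b}$ gives twice the Laplace density of scale $2b$. Under this wider noise the density of $\hat N_I$ is still at most $1/2$. The mean of $1/\max\{|\hat N_I|,\omega_I\}$ under it is therefore at most $1+\log(1/\omega_I)$.

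Write $\nu=|D_I|/n\ge|I|$. The middle inequality of (6) and the hypothesis $\log Q\le n$ now give

$$
\mathbb E\,U_I\le yn\nu\,p^{\nu}\big(1+\nu(n+8\kappa)\big)\le10yn^2\kappa\,\nu^2p^\nu\le10yn^2\kappa p.
$$

By Markov's inequality, each sum $\sum_{I,k}|a_{j,I,k}|U_I$ exceeds $2cy$ with probability at most $5n^2\kappa p$. Since $Jn^2\le e^{2\kappa}$, condition (10) fails with probability at most

$$
2p+5Jn^2\kappa p\le7\kappa e^{-6\kappa}\le e^{-3\kappa}.\qquad∎
$$
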